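# Small Batches Need a Large Adversary: Efficiency Limits of Self-supervised Losses in Linear Two-View Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The weakness of small-batch self-supervised learning is usually attributed to gradient bias, which Adversarial Contrastive Training (ACT) was designed to remove. We identify a second obstruction. Consider Gaussian views with $k$ shared features, encoded by a linear layer of width $k$. The layer is fitted on disjoint batches of $B$ pairs by any smooth function of the embeddings, with arbitrary trainable heads and $s$ adversarial parameters. For every spectrum, we determine within a factor of six the least asymptotic excess over the full-batch downstream error at a stable nondegenerate solution. When the features form two equal groups with different correlations, the best error is of order $1+(k^2/4-s)_+/(kB)$ times the full-batch error. Every loss, biased or not, then pays a factor of order $1+k/B$. ACT pays nothing at $B=1$, and the size of its adversary is optimal in order.

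We also prove a finite-sample separation for sub-Gaussian features, between ACT and similarity-based gradient methods that keep the embedding well conditioned. Finally, suppose that the views share $b$ random bits and the encoder can add any function of them. Learning one further Gaussian feature efficiently then requires $B+s$ of order $2^b$.

## 1 Introduction

Joint-embedding methods learn from unlabeled data by pulling together the representations of two views of one sample. Alignment alone collapses the representation, so a second term must keep its coordinates distinct. That term concerns the distribution of the embeddings, and it is normally estimated from the current mini-batch. This is how the batch size enters.

The paper *Self-supervised Transfer Learning via Adversarial Contrastive Training*, later published as Duan et al. (2025), starts from the objective

$$\mathbb E\|f(x)-f(x')\|_2^2+\beta\big\|\mathbb E[f(x)f(x')^\top]-I_k\big\|_F^2. \tag{1}$$

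Its authors observe that the mini-batch version of (1) is biased. They replace the squared norm by a maximum over a $k\times k$ matrix $G$, which makes the objective an average over single pairs.

Bias alone does not justify this step, since a U-statistic removes the bias without an adversary. The underlying question is therefore left open: **can an adversary achieve something that no loss function can, and how large must it be?**

We answer both parts in linear two-view models, by optimizing over all smooth objectives at once. Alignment pushes each coordinate of the embedding toward the features that are more invariant than its own. A loss must supply enough curvature to resist all these pushes, and we show that curvature estimated from a batch carries a minimum amount of gradient noise. An adversary supplies curvature without this noise, in one direction per parameter.

### 1.1 Related Work

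**Batch size and bias.** Chen et al. (2022), Yuan et al. (2022) and Dai et al. (2026) relate the need for large batches to biased gradients. Chapman et al. (2024) and Koromilas et al. (2024) study unbiased losses, and the latter note that variance still depends on the batch size. Almpanakis & Kreshuk (2026) report small-batch gains from state kept outside the batch. These works concern particular objectives. We know of no earlier variance lower bound over all losses, nor of one on the size of an adversary.

**Statistical efficiency.** Tinati & Tu (2026) compute the asymptotic downstream risk of a given pretraining loss. We minimize such a risk over the loss. The closest idea is the efficiency gap of Dimitriadis et al. (2020), who show that M-estimators can be less efficient than Z-estimators for vector-valued functionals. The gap found here grows with the dimension and is governed by the batch size.

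**Shortcuts.** Chen et al. (2021) observed that a few shared bits suppress other features under several contrastive losses. They linked this to a saturation that only exponentially large batches postpone. McAllester & Stratos (2020) prove a related limit on estimating mutual information. Our bound concerns the error of the learned feature and allows arbitrary smooth losses and adversaries.

**Borrowed techniques.** Learning a subspace online through a quadratic dual variable goes back at least to Pehlevan et al. (2018), so Algorithm 1 is not new in design. Our variance bound is in the spirit of Bhattacharyya (1946). The matching construction uses ordered deflation, as in Sanger (1989). Definition 2.3 adapts the linear-span condition of Nesterov (2004).

### 1.2 Contributions

- For Gaussian views and a linear layer with one coordinate per shared feature, Theorem 3.2 gives the optimal trade-off among batch size, adversary size and asymptotic error, up to absolute constants.
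- For two groups of sub-Gaussian features and $D\gtrsim k$ nuisance coordinates, Theorem 3.4 gives a finite-sample separation from a common warm start. ACT needs $O(D)$ pairs at batch size one. Similarity-based gradient methods with $B\le k$ that stay well conditioned need $\Omega(Dk/B)$.
- For one Gaussian feature competing with arbitrary functions of $b$ shared bits, Theorem 3.5 shows that the optimal asymptotic variance has order $1+2^b/(B-1+s)$.

### 1.3 Organization

Section 2 defines the training methods and the downstream task. Section 3 states the assumptions and results and sketches the main proof. Section 4 concludes. Appendix A contains the proofs.

## 2 Mini-batch Training with an Adversary

### 2.1 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A positive pair $(x,x')$ consists of two views in $\mathbb R^d$, where $d=k+D$ and $D\ge1$. The first $k$ coordinates of a view are its *content* $x^{\rm c}$, and the others are *nuisance*. Each view is centered with identity covariance, and

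$$\mathbb E[x'x^\top]=\bar\Lambda=\operatorname{diag}(\Lambda,0),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k),\qquad 1>\lambda_1\ge\dots\ge\lambda_k>0.$$

We set $\lambda_j=0$ for $j>k$. The encoder is $x\mapsto Wx$, where $W=(U,V)$ with $U\in\mathbb R^{k\times k}$ and $V\in\mathbb R^{k\times D}$.

A batch of $B$ independent pairs is a matrix $X\in\mathbb R^{2B\times d}$ with columns $\xi_1,\dots,\xi_d$. Its embedding $Z=XW^\top$ has columns $z_1,\dots,z_k$. Let $J$ be the $2B\times2B$ permutation matrix that swaps the two views of each pair. Then $\xi_j$ has covariance $\Sigma_j=I+\lambda_jJ$.

### 2.2 Losses, Adversaries and Span Methods

**Definition 2.1 (Scheme).** A *$(B,s)$-scheme* is a $C^2$ function $\ell(Z;\omega,G)$, where $\omega$ has any finite dimension and $G\in\mathbb R^s$. The function and its first two derivatives grow at most polynomially in $Z$, locally uniformly in $(\omega,G)$. The risk $\mathcal L=\mathbb E\,\ell(XW^\top;\omega,G)$ is minimized over $(W,\omega)$ and maximized over $G$. A scheme with $s=0$ is a *loss*.

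The parameter $\omega$ may describe a deep projection head, prototypes or a temperature. Smoothly normalized InfoNCE and Barlow Twins are losses, as are the biased and unbiased versions of (1). A scheme may also be tuned to $\Lambda$.

**Definition 2.2 (Solution).** A *solution* is a critical point of $\mathcal L$ at which $V=0$, $U$ is invertible and $\nabla_V^2\mathcal L\succ0$, and which is stable in at least one of two senses:

- (a) $\nabla_G^2\mathcal L\prec0$, and $(W,\omega)$ locally minimizes the local maximum of $\mathcal L$ over $G$.
- (b) For some positive ratio of the two learning rates, the Jacobian of the descent–ascent flow has no eigenvalue with positive real part.

For a loss, (a) just means a local minimizer.

Write $f=Wx$ and $f'=Wx'$. We use ACT in the unconstrained form

$$\ell_{\rm ACT}=\|f-f'\|^2+\beta\big(2\langle ff'^\top-I,G\rangle-\|G\|_F^2\big),\qquad G=G^\top. \tag{2}$$

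This is a $(1,k(k+1)/2)$-scheme, and maximizing its risk over $G$ gives (1).

> **Algorithm 1: ACT with batch size one**
>
> **Require:** $W_0$, $G_0=0$, and parameters $\beta,\eta,\nu$. For each fresh pair, update simultaneously:
>
> 1. $W\leftarrow W-\frac\eta2\big[(f-f'+\beta Gf')x^\top+(f'-f+\beta Gf)x'^\top\big]$.
> 2. $G\leftarrow G+\nu\eta\big[\frac12(ff'^\top+f'f^\top)-I-G\big]$.

Our finite-sample bound concerns update rules that need not come from a fixed objective.

**Definition 2.3 (Span method).** Before seeing the fresh batch $X_t$, a *$(B,q)$-span method* chooses a subspace $\mathcal M_t\subseteq\mathbb R^k$ of dimension at most $q$. It then sets
$$W_{t+1}=c_tW_t-g_t^\top X_t,\qquad c_t\ne0,$$
where every row of $g_t\in\mathbb R^{2B\times k}$ lies in the sum of $\mathcal M_t$ and the row space of $X_tW_t^\top$. Subject to this, $c_t$ and $g_t$ may depend on everything observed so far.

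Gradient descent on a differentiable, orthogonally invariant loss is a $(B,0)$-span method, whatever its schedule and weight decay. To see this, apply the invariance to the reflection that fixes the row space of $Z$ and negates its complement. This covers losses built from inner products, with or without detached terms. A queue of $q$ stored embeddings gives a $(B,q)$-span method. Computing $G$ from the previous batch alone, as in Duan et al. (2025), gives $q=2B$. Algorithm 1 has $q=k$.

### 2.3 Downstream Task

We measure a representation by how well a linear probe recovers the content:

$$\operatorname{Err}(W)=\frac1k\min_P\mathbb E\|x^{\rm c}-PWx\|^2=\frac1k\operatorname{tr}\big(V^\top(WW^\top)^{-1}V\big). \tag{3}$$

The second expression holds when $W$ has rank $k$. The error vanishes exactly when $V=0$ and $U$ is invertible.

At a solution, let $g_j=\nabla_{z_j}\ell\in\mathbb R^{2B}$ and $\ell_{jl}=\partial g_j/\partial z_l\in\mathbb R^{2B\times2B}$. Define $k\times k$ matrices $H,N$ and the *variance* $\mathcal V$ by

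$$H_{jl}=\mathbb E\operatorname{tr}\ell_{jl},\qquad N_{jl}=\mathbb E\,g_j^\top g_l,\qquad \mathcal V=B\operatorname{tr}\big(U^{-1}H^{-1}NH^{-1}U^{-\top}\big).$$

## 3 Theoretical Analysis

### 3.1 Assumptions

Each result uses one of three data models.

**Assumption 3.1 (Gaussian views).** The pair $(x,x')$ is jointly Gaussian.

Whitened inputs are no restriction in Theorem 3.2, since $W$ absorbs any invertible linear mixing.

**Assumption 3.2 (Two groups of features).** The $d$ coordinate pairs of $(x,x')$ are independent, and their entries have sub-Gaussian norm at most $\sigma_0$. Half of $\lambda_1,\dots,\lambda_k$ equal $\rho$ and half equal $\lambda$, where $0<\lambda<\rho<1$.

This allows discrete features such as binary attributes.

**Assumption 3.3 (Competing features).** Assumption 3.1 holds with $k=1$ and $\lambda_1=\lambda$. The views also carry variables $(y,y')$, independent of $(x,x')$, with one of two dictionaries $\phi=(\phi_1,\dots,\phi_M)$:

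- (a) *Shared bits.* Here $y=y'$ is uniform on $\{0,1\}^b$, $M=2^b$, and $\phi_\alpha(y)=\sqrt M\,\mathbb 1\{y=\alpha\}$.
- (b) *Polynomials.* Here $y,y'\in\mathbb R^m$ are jointly Gaussian and standard, with cross-covariance $\rho_0I$ and $\rho_0^p>\lambda$. The dictionary consists of the $M=\binom mp$ products of $p\ge1$ distinct coordinates.

The encoder is $Wx+\theta^\top\phi(y)$, and $\theta$ is minimized together with $W$. The scheme may depend directly on the values of $y$ in the batch, with polynomial growth. The probe may subtract any function of $y$, so the error is still (3).

Thus $y$ is treated as already learned, and the task is to learn one more feature.

### 3.2 Theoretical Guarantees

The variance determines the downstream error.

**Proposition 3.1.** *Suppose Assumption 3.1 or 3.3 holds. Average a scheme over $n/B$ independent batches, and suppose that critical points of this average converge in probability to a solution as $n\to\infty$. Then $n\operatorname{Err}(\widehat W)$ converges in distribution to a variable with mean $D\mathcal V/k$.*

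Let $\mathcal V_{B,s}$ be the infimum of $\mathcal V$ over all $(B,s)$-schemes and their solutions. Put

$$\mathcal V^*=\sum_{j=1}^k\frac{1-\lambda_j^2}{2\lambda_j^2},\qquad \gamma_{jl}=\frac{\lambda_l-\lambda_j}{\lambda_j}\quad(1\le l<j\le k).$$

Let $\Gamma_s$ be the sum of the numbers $\gamma_{jl}^2$ after the $s$ largest have been deleted.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. For all $B\ge1$ and $s\ge0$,*

$$\mathcal V^*+\frac{\Gamma_s}{12B}\ \le\ \mathcal V_{B,s}\ \le\ \mathcal V^*+\frac{\Gamma_s}{2B}.$$

*If $\beta>1/\lambda_k-1$, every minimizer of (1) over $W$, with its maximizing $G$, is a solution of the ACT scheme (2) and has $\mathcal V=\mathcal V^*$.*

Eliminating $G$ from the sample average of (2) gives the symmetrized full-batch version of (1). So $\mathcal V^*$ is also the full-batch variance.

*Remark 3.3.* If half of the $\lambda_j$ equal $\rho$ and half equal $\lambda<\rho$, then $\Gamma_s=(k^2/4-s)_+(\rho/\lambda-1)^2$. With constants depending only on $(\lambda,\rho)$,

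$$\frac{\mathcal V_{B,s}}{\mathcal V^*}\asymp1+\frac{(k^2/4-s)_+}{kB}.$$

A loss therefore needs $B\gtrsim k$ to be efficient up to a constant, however many minimized parameters it has. At bounded batch size, such efficiency needs $k^2/4-O(k)$ maximized parameters.

The obstruction also appears at finite sample sizes. Call $W$ *regular* if $WW^\top$ has condition number at most $\kappa$. A run *succeeds* if it reaches $\operatorname{Err}\le\varepsilon$ and every iterate up to and including that one is regular.

**Theorem 3.4.** *Suppose Assumption 3.2 holds and $\kappa\ge9/\lambda^2$. There are $\varepsilon,C>0$, depending only on $(\lambda,\rho,\sigma_0,\kappa)$, such that the following hold whenever $D\ge Ck$.*

1. *A $(B,q)$-span method with $B\le k$ and $\operatorname{Err}(W_0)\ge1/2$ succeeds within $n$ pairs with probability at most $Cn(B+q)/(Dk)$.*
2. *If $\|W_0\|\le1$ and $U_0U_0^\top\succeq I/4$, then Algorithm 1 with suitable $(\beta,\eta,\nu)$ succeeds within $CD$ pairs with probability at least $1-e^{-D}$.*

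Both parts apply when $U_0U_0^\top=V_0V_0^\top=I/2$. From this start, an adversary computed from the previous batch needs $\Omega(Dk/B)$ pairs, whereas an averaged adversary needs $O(D)$.

A richer encoder has more ways to collapse, and the cost is then no longer bounded by the embedding dimension.

**Theorem 3.5.** *Under Assumption 3.3(a), no $(1,0)$-scheme has a solution, and for every other $(B,s)$,*

$$\mathcal V_{B,s}\asymp1+\frac{2^b}{B-1+s}.$$

*Under Assumption 3.3(b),*

$$\mathcal V_{B,s}\gtrsim\min\Big\{m,\ \frac{M}{B+s}\Big\},$$

*and $\mathcal V_{B,s}\lesssim1$ if $B>M$ or $s\ge M$. The constants depend only on $\lambda$ in case (a), and on $(\lambda,\rho_0,p)$ in case (b).*

### 3.3 Proof Sketch of Theorem 3.2

**Step 1.** Stationarity lets us diagonalize $H$, with entries $h_j>0$. It also forces a linear component in $g_j$, which contributes at least $\mathcal V^*$.

**Step 2.** Consider mixing feature $l$ into coordinate $j>l$. On these directions the Hessian equals $-\operatorname{diag}(h_j\gamma_{jl})+K$, where $K$ depends only on the cubic Hermite component of the gradient.

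**Step 3.** Stability allows at most $s$ negative eigenvalues. After scaling by the $h_j$, the matrix $K$ must therefore have squared Frobenius norm at least $\Gamma_s$. A Bessel inequality bounds the same quantity by $12B(\mathcal V-\mathcal V^*)$.

**Step 4.** For the upper bound, we assign adversarial parameters to the $s$ worst directions. Each remaining direction receives a quartic penalty just strong enough to stabilize it.

## 4 Conclusions

In the models studied here, preventing collapse from within a batch has a statistical cost that debiasing does not remove. An adversary removes it by controlling the directions of collapse directly. The number of these directions can be quadratic in the width, and exponential in the number of shared bits.

The results have the following limits.

- The objective sees $W$ only through the embeddings, which excludes reconstruction losses. Theorems 3.2 and 3.5 also exclude penalties on $W$.
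- Layers wider than the number of content features are not covered.
- Each pair belongs to one batch only.
- Apart from ACT, the schemes attaining our upper bounds use the spectrum and are only shown to be locally stable.
- Theorem 3.4 does not cover momentum or coordinatewise preconditioning.

## A Deferred Proofs

### A.1 Proof of Proposition 3.1

At $V=0$ the nuisance columns are standard Gaussian and independent of the arguments of $\ell$. Hence $\nabla_V^2\mathcal L=H\otimes I_D$ at the solution. Moreover, the gradient $\nabla_V\ell=(g_j^\top\xi_c)_{j\le k<c}$ at $V=0$ has mean zero for every value of the other parameters. It is locally Lipschitz in those parameters, with a square-integrable constant.

The empirical process of such a class is asymptotically equicontinuous (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Let $\widehat S$ be the average $V$-gradient at $V=0$ and the estimated values of the other parameters. Then $\sqrt{n/B}\,\widehat S$ converges in distribution to a matrix with independent $\mathcal N(0,N)$ columns.

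Taylor expansion in $V$ and the uniform law of large numbers give
$$0=\widehat S+H\widehat V+o_P(\|\widehat V\|).$$
So the columns of $\sqrt n\,\widehat V$ converge to independent $\mathcal N(0,BH^{-1}NH^{-1})$ vectors. Substitution in (3) finishes the proof. ∎

### A.2 Proof of Theorem 3.2

We use standard facts about Gaussian chaos (Nualart, 2006, §1.1). Chaoses of different orders are orthogonal, and differentiation lowers the order by one. The element $I_r(F)$ of order $r$ associated with a tensor $F$ has second moment $r!\|\operatorname{Sym}F\|^2\le r!\|F\|^2$. The product $I_1(F)I_2(F')$ equals $I_3(F\otimes F')$ plus its first-order contraction.

#### A.2.1 Stability

**Lemma A.1.** *At a solution, the Hessian of $\mathcal L$ in the minimized variables has at most $s$ negative eigenvalues.*

*Proof.* In case (a), the Hessian of $\max_G\mathcal L$ is positive semidefinite. By the Schur complement formula, it differs from the Hessian in question by a matrix of rank at most $s$.

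In case (b), the Jacobian is $-P^{-1}\nabla^2\mathcal L$, where $P=\operatorname{diag}(I,-\nu^{-1}I_s)$ for some $\nu>0$. If the claim failed, $\nabla^2\mathcal L+tP$ would have at least $s+1$ negative eigenvalues at $t=0$. For large $t$ it is nonsingular with exactly $s$. It would thus be singular at some $t>0$, and this $t$ would be an eigenvalue of the Jacobian. ∎

#### A.2.2 Normal form and the linear component

Replacing $\ell(Z)$ by $\ell(ZU^\top)$ lets us assume $U=I$. This preserves $\mathcal V$ and the conclusion of Lemma A.1. Gaussian integration by parts gives, for each constant matrix $Q$,

$$\mathbb E[g_j^\top Q\xi_l]=\mathbb E\operatorname{tr}(\ell_{jl}\Sigma_lQ^\top). \tag{4}$$

Let $H'_{jl}=\mathbb E\operatorname{tr}(\ell_{jl}J)$. Both $H$ and $H'$ are symmetric. Stationarity in $U$ says

$$0=\mathbb E[g_j^\top\xi_l]=H_{jl}+\lambda_lH'_{jl}\qquad(j,l\le k). \tag{5}$$

Thus $H=-H'\Lambda$, and symmetry implies that $H$ commutes with $\Lambda$. Rotate both the content and the embedding within the eigenspaces of $\Lambda$. This preserves the data law, and lets us assume

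$$H=\operatorname{diag}(h_j),\quad h_j>0,\qquad H'=-H\Lambda^{-1},\qquad \mathcal V=B\sum_j\frac{\mathbb E\|g_j\|^2}{h_j^2}.$$

Put $v_j=(\lambda_jI-J)\xi_j$. Since $\Sigma_j(\lambda_jI-J)=-(1-\lambda_j^2)J$, we have

$$\mathbb E[g_j^\top v_j]=(1-\lambda_j^2)h_j/\lambda_j,\qquad \mathbb E\|v_j\|^2=2B(1-\lambda_j^2).$$

The projection of $g_j$ on $v_j$ therefore has second moment $h_j^2(1-\lambda_j^2)/(2B\lambda_j^2)$. Let $g_j^{(3)}$ be the third-chaos component of $g_j$. By orthogonality,

$$\mathcal V\ge\mathcal V^*+B\sum_j\frac{\mathbb E\|g_j^{(3)}\|^2}{h_j^2}. \tag{6}$$

If each $g_j$ is a constant multiple of $v_j$, then $\mathcal V=\mathcal V^*$.

#### A.2.3 The lower bound

Let $\pi=(j,l)$ and $\pi'=(j',l')$ range over the pairs with $l<j$ and $l'<j'$. The Hessian of $\mathcal L$ in the corresponding entries of $U$ is
$$\mathbf H_{\pi\pi'}=\mathbb E[\xi_l^\top\ell_{jj'}\xi_{l'}].$$
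Define the second-chaos variables $\sigma_{\pi'}=\xi_{j'}^\top\Sigma_{j'}^{-1}\xi_{l'}$. Integrating by parts in $\xi_{j'}$ and using (5),

$$\mathbb E[g_j^\top\xi_l\,\sigma_{\pi'}]=\mathbf H_{\pi\pi'}+\mathbb 1\{l=j'\}\,\mathbb E[g_j^\top\xi_{l'}]=\mathbf H_{\pi\pi'}.$$

The product formula gives

$$\xi_l\sigma_{\pi'}=\psi_{l,\pi'}+\mathbb 1\{l=j'\}\,\xi_{l'}+\mathbb 1\{l=l'\}\,\Sigma_l\Sigma_{j'}^{-1}\xi_{j'},$$

where $\psi_{l,\pi'}$ lies in the third chaos. The second term is orthogonal to $g_j$ by (5). By (4), the inner product of the third term with $g_j$ is
$$\mathbb 1\{l=l'\}(H_{jj'}+\lambda_lH'_{jj'})=-\mathbb 1\{\pi=\pi'\}\,h_j\gamma_{jl}.$$
Therefore

$$\mathbf H=-\operatorname{diag}(h_j\gamma_{jl})+K,\qquad K_{\pi\pi'}=\mathbb E\big[g_j^{(3)\top}\psi_{l,\pi'}\big]. \tag{7}$$

In particular, $K$ is symmetric.

**Lemma A.2.** *For each $j$, $\ \sum_{l<j}\sum_{\pi'}K_{(j,l),\pi'}^2\le12B^2\,\mathbb E\|g_j^{(3)}\|^2$.*

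*Proof.* The variables $\sigma_{\pi'}$ are mutually orthogonal. Since $\lambda_{l'}\ge\lambda_{j'}>0$,

$$\mathbb E\sigma_{\pi'}^2=\operatorname{tr}(\Sigma_{j'}^{-1}\Sigma_{l'})=2B\,\frac{1-\lambda_{j'}\lambda_{l'}}{1-\lambda_{j'}^2}\le2B.$$

So $\sigma_{\pi'}=I_2(F_{\pi'})$ for orthogonal symmetric tensors with $\|F_{\pi'}\|^2\le B$.

Fix one of the $2B$ coordinates. That coordinate of $\xi_l$ is $I_1(F_l)$, where the $F_l$ are orthonormal. The same coordinate of $\psi_{l,\pi'}$ is $I_3(F_l\otimes F_{\pi'})$. For any coefficients $c_{l,\pi'}$, summing over the coordinates gives

$$\mathbb E\Big\|\sum c_{l,\pi'}\psi_{l,\pi'}\Big\|^2\le2B\cdot6\cdot B\sum c_{l,\pi'}^2.$$

Take $c_{l,\pi'}=K_{(j,l),\pi'}$ and apply Cauchy–Schwarz in (7). ∎

Set $\widetilde K_{\pi\pi'}=K_{\pi\pi'}/\sqrt{h_jh_{j'}}$. We have $1/(h_jh_{j'})\le(h_j^{-2}+h_{j'}^{-2})/2$. The symmetry of $K$, Lemma A.2 and (6) then yield

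$$\|\widetilde K\|_F^2\le\sum_{\pi,\pi'}\frac{K_{\pi\pi'}^2}{h_j^2}\le12B(\mathcal V-\mathcal V^*).$$

The matrix $\widetilde K-\operatorname{diag}(\gamma_{jl})$ is congruent to $\mathbf H$. By Lemma A.1, its eigenvalues $\mu_1\le\mu_2\le\cdots$ satisfy $\mu_i\ge0$ for $i>s$. Order the gaps as $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$. The Hoffman–Wielandt inequality bounds the distance between the ordered spectra of two symmetric matrices by their Frobenius distance. Hence

$$\|\widetilde K\|_F^2\ge\sum_i(\mu_i+\gamma_{(i)})^2\ge\Gamma_s.$$

This proves the lower bound.

#### A.2.4 The upper bound

Let $\mathcal S$ be the set of pairs deleted in the definition of $\Gamma_s$. Any unused adversarial coordinate receives the term $-G_i^2/2$. Let $\mathrm{He}_4(t)=t^4-6t^2+3$. For $\delta>0$ put

$$\tau_l=\mathbb E\|\xi_l\xi_l^\top-\Sigma_l\|_F^2=(\operatorname{tr}\Sigma_l)^2+\operatorname{tr}\Sigma_l^2\ge4B^2,\qquad c_{jl}=\frac{\lambda_l-\lambda_j+\delta}{\tau_l}.$$

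Write $z_{j,1}$ for the first entry of $z_j$. With sums over $l<j$, define

$$\begin{aligned}\ell^{[j]}={}&\frac{z_j^\top(\lambda_jI-J)z_j}{4B}+\delta\,\mathrm{He}_4(z_{j,1})+\sum_{(j,l)\notin\mathcal S}\frac{c_{jl}}2\big\langle z_jz_j^\top-\Sigma_j,\ z_lz_l^\top-\Sigma_l\big\rangle\\&+\sum_{(j,l)\in\mathcal S}\Big(G_{jl}\frac{z_j^\top z_l}{2B}-\frac{G_{jl}^2}2\Big).\end{aligned}$$

Let $\ell=\sum_jt^j\ell^{[j]}$ with $t>0$ small. We check that $W=(I,0)$, $G=0$ is a solution.

*Criticality.* The first term has mean $\frac12\sum_c(\lambda_j-\lambda_c)W_{jc}^2$, which is critical at this point. The quartic terms lie in the fourth chaos there, so they contribute neither to $\nabla\mathcal L$ nor to $H$. The adversarial terms are critical because $G=0$ and the rows of $W$ are orthogonal. Thus the point is critical and $H=\operatorname{diag}(t^j\lambda_j)\succ0$.

*Stability.* The function $\max_G\mathbb E\,\ell^{[j]}$ depends only on rows $1,\dots,j$ of $W$. Fix the earlier rows at their values in $(I,0)$, and call row $j$ $w$. The function becomes

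$$\frac12\sum_c(\lambda_j-\lambda_c)w_c^2+3\delta(\|w\|^2-1)^2+\frac12\sum_{(j,l)\notin\mathcal S}c_{jl}\tau_lw_l^2+\frac12\sum_{(j,l)\in\mathcal S}w_l^2.$$

Its Hessian at the $j$-th basis vector is diagonal. The entries are positive, except for zeros at indices $c>j$ with $\lambda_c=\lambda_j$.

These zeros come from a symmetry. Rotating the content within eigenspaces of $\Lambda$ preserves the risk. By the LQ factorization, every nearby $W$ can be rotated to a nearby matrix in which these exceptional entries vanish. It suffices to prove minimality on that slice.

On the slice, consider the Hessian of $\max_G\mathcal L$ in blocks indexed by rows of $W$. Block $(j,j')$ is $O(t^{\max(j,j')})$. Divide it by $t^{(j+j')/2}$ and let $t\to0$. The off-diagonal blocks vanish, and the diagonal blocks tend to the positive definite matrices just computed. So condition (a) holds for small $t$.

*Variance.* Letting first $t\to0$ and then $\delta\to0$ gives, in $L^2$,

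$$t^{-j}g_j\ \longrightarrow\ \frac{v_j}{2B}+\sum_{(j,l)\notin\mathcal S}\frac{\lambda_l-\lambda_j}{\tau_l}(\xi_l\xi_l^\top-\Sigma_l)\xi_j.$$

The summands are orthogonal. Since $\|\Sigma_j\|\le2$, the $l$-th has second moment at most $2(\lambda_l-\lambda_j)^2/\tau_l\le(\lambda_l-\lambda_j)^2/(2B^2)$. Multiplying by $B/\lambda_j^2$ and summing gives $\mathcal V_{B,s}\le\mathcal V^*+\Gamma_s/(2B)$.

#### A.2.5 Efficiency of ACT

With $P=\Lambda^{1/2}U^\top U\Lambda^{1/2}$, objective (1) equals

$$2\|V\|_F^2+2\operatorname{tr}\big(P(\Lambda^{-1}-I)\big)+\beta\|P-I\|_F^2.$$

Its minimizers have $V=0$ and $P=I-(\Lambda^{-1}-I)/\beta\succ0$. After rotating the embedding, $U$ is diagonal and $\beta G=I-\Lambda^{-1}$. Then $H=4I$, so the point is a solution. Also $\nabla_f\ell=2(f-\Lambda^{-1}f')$, and symmetrically for $f'$. Each $g_j$ is thus a constant multiple of $v_j$, and $\mathcal V=\mathcal V^*$. ∎

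### A.3 Proof of Theorem 3.4

Constants $c,C$ depend only on $(\lambda,\rho,\sigma_0,\kappa)$ and may change between lines.

For a unit vector $a$, the vector $X^\top a$ has independent centered sub-Gaussian coordinates. Apply the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) on a $1/4$-net of such $a$. For a fixed nonzero matrix $0\preceq Q\preceq I$, this gives

$$\mathbb P\big(\|XQX^\top-\mathbb E\,XQX^\top\|>t\big)\le2\cdot9^{2B}e^{-c\min(t^2/\operatorname{rank}Q,\ t)}. \tag{8}$$

For any $Q$, we also have $\mathbb E\,XQX^\top=\operatorname{tr}(Q)I+\operatorname{tr}(\bar\Lambda Q)J$.

#### A.3.1 A potential function

Split the columns of $W$ and $X$ into blocks $W_{(i)}$ and $X_{(i)}$, $i=1,2,3$, with correlations $\rho,\lambda,0$. Put $\alpha=\lambda/\rho$ and

$$m_i=\frac{\|W_{(i)}\|_F^2}k,\qquad r=\frac{m_3}{m_1+m_2},\qquad \Psi=\log m_2-\alpha\log m_1-(1-\alpha)\log m_3.$$

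Both $r$ and $\Psi$ are invariant under rescaling of $W$.

Let $\delta=1/(4\kappa)$, and let $W$ be regular with $\|W\|=1$. Then $m_3\le r$ and $m_3\le\operatorname{Err}(W)\le\kappa m_3$. Taking the trace of $WW^\top$ on the orthogonal complement of the range of $W_{(2)}$ gives $m_1+m_3\ge2\delta$. Likewise $m_2+m_3\ge2\delta$. So if $m_3\le\delta$, then $m_1,m_2\ge\delta$ and

$$|\Psi+(1-\alpha)\log r|\le\log(1/\delta).$$

Let $\mathcal D$ be the set of regular $W$ with $r\le\delta$. We can choose constants $\psi_0$ and $0<r_0<\delta/4$ such that, on $\mathcal D$,

$$r\ge\delta/4\ \Rightarrow\ \Psi\le\psi_0,\qquad r\le r_0\ \Rightarrow\ \Psi\ge\psi_0+1.$$

Define $F=\min\{1,(\Psi-\psi_0)_+\}$ on $\mathcal D$, and $F=0$ elsewhere. Set $\varepsilon=2\delta r_0$. A regular $W$ has $F=0$ if $\operatorname{Err}\ge1/2$, and $F=1$ if $\operatorname{Err}\le\varepsilon$.

We will show that one step $W\mapsto W'$ from a regular $W$ satisfies, conditionally on the past,

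$$\mathbb E[F(W')-F(W)]\le\frac{CB(B+q)}{Dk}. \tag{9}$$

Stop the run at the first iterate that is irregular or has error at most $\varepsilon$. Summing (9) over at most $n/B$ steps then proves part 1.

#### A.3.2 One step

By scale invariance, take $\|W\|=1$ and $W'=W-g^\top X$. Primes denote quantities computed at $W'$. Put
$$u^2=D\|g\|_F^2/k,\qquad \eta_1=(1-\alpha)/70,\qquad \eta_0=\varepsilon\eta_1.$$
Let $P$ project onto the row space of $V$. Since $B\le k$ and $D\ge Ck$, inequality (8) shows that outside an event of probability $Ce^{-cD}$,

$$\|X_{(1)}\|^2,\ \|X_{(2)}\|^2,\ \|X_{(3)}P\|^2\le\eta_0D,\qquad X_{(3)}X_{(3)}^\top\succeq\tfrac D2I.$$

The exceptional event contributes at most $C/(Dk)$ to (9). Outside it,

$$m_3'\ge m_3-2\sqrt{\eta_0m_3}\,u+\frac{u^2}2\ge\frac{m_3}2+\frac{u^2}4,\qquad m_1'+m_2'\le2(m_1+m_2)+\frac{u^2}2.$$

Thus $r'\ge\min(r/4,1/2)$. If $r>\delta$, this gives $F(W')=0$. If $r\le r_0$, then $F(W)=1$. So $F$ can increase only when $r_0<r\le\delta$ and $W'\in\mathcal D$. In that case every $m_i\ge\varepsilon$, and the last display with $r'\le1/4$ gives $u\le2$.

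Write $m_i'/m_i=1-2a_i+e_i$, where $a_i=\langle g,X_{(i)}W_{(i)}^\top\rangle/(km_i)$. Then

$$|a_i|\le\sqrt{\eta_1}\,u\le\tfrac14,\qquad e_1\ge0,\qquad e_2\le\eta_1u^2,\qquad e_3\ge u^2/2.$$

We use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\log(1+u^2/3)\ge u^2/7$ for $u\le2$. These give

$$\log\frac{m_2'}{m_2}\le-2a_2+\eta_1u^2,\qquad \log\frac{m_1'}{m_1}\ge-2a_1-4\eta_1u^2,\qquad \log\frac{m_3'}{m_3}\ge-2a_3-4\eta_1u^2+\frac{u^2}7.$$

Let $\Delta$ be diagonal, with entries $\alpha/(km_1)$, $-1/(km_2)$ and $(1-\alpha)/(km_3)$ on the three blocks. Put $Y=X\Delta W^\top$. Let $\Pi$ project onto the subspace allowed in Definition 2.3, so that $g=g\Pi$. Then

$$\Psi'-\Psi\le2\langle g,Y\Pi\rangle-\frac{1-\alpha}{14}\cdot\frac Dk\|g\|_F^2\le\frac{Ck}D\|Y\Pi\|_F^2.$$

Since $F(W')-F(W)\le(\Psi'-\Psi)_+$, the next lemma proves (9).

**Lemma A.3.** *If $W$ is regular, $\|W\|=1$ and every $m_i\ge\varepsilon$, then $\mathbb E\|Y\Pi\|_F^2\le CB(B+q)/k^2$.*

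*Proof.* We have $\|\Delta\|\le C/k$, so each row of $Y$ has covariance at most $CI/k^2$. Hence $\mathbb E\|Y\|_F^2\le CB/k$. This settles the case $B+q\ge ck$, for any fixed $c>0$.

Otherwise, let $\Pi_0$ project onto $\mathcal M_t$. As $\Pi_0$ is chosen before the batch, $\mathbb E\|Y\Pi_0\|_F^2\le CBq/k^2$. The matrix $\Pi-\Pi_0$ projects onto the row space of $\widetilde Z=XW^\top(I-\Pi_0)$, and
$$\mathbb E\,\widetilde Z\widetilde Z^\top\succeq\frac{(1-\rho)(k-q)}\kappa I.$$
By (8), $\widetilde Z\widetilde Z^\top\succeq ckI$ outside an event of probability $2e^{-ck}$. That event contributes at most $CB/k^2$, by Cauchy–Schwarz and $(\mathbb E\|Y\|_F^4)^{1/2}\le CB/k$. Outside it,

$$\|Y(\Pi-\Pi_0)\|_F^2\le\frac Ck\|XQX^\top\|_F^2,\qquad Q=\Delta W^\top(I-\Pi_0)W.$$

The columns of $X$ are independent and centered, and their entries have bounded fourth moments. So each entry of $XQX^\top$ has variance at most $C\|Q\|_F^2\le C/k$. The choice of $\alpha$ gives two cancellations:

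$$\operatorname{tr}(\Delta W^\top W)=\alpha-1+(1-\alpha)=0,\qquad \operatorname{tr}(\bar\Lambda\Delta W^\top W)=\alpha\rho-\lambda=0.$$

Hence $|\operatorname{tr}Q|$ and $|\operatorname{tr}\bar\Lambda Q|$ are at most $Cq/k$. It follows that
$$\mathbb E\|XQX^\top\|_F^2\le C\big(B^2/k+Bq^2/k^2\big)\le CB(B+q)/k.\qquad∎$$

#### A.3.3 The guarantee for Algorithm 1

Take $\beta=2/\lambda$ and write $R=U\Lambda U^\top$. We compare the algorithm with two flows. All distances are in operator norm, so no constant depends on the dimension.

*Exact adversary.* Consider
$$\dot V=-V,\qquad \dot U=-U(I-\Lambda)-\beta(R-I)U\Lambda.$$
For a unit eigenvector $a$ of $R$ with eigenvalue $\mu$,

$$a^\top\dot Ra=-2a^\top U\Lambda(I-\Lambda)U^\top a+2\beta(1-\mu)\,a^\top U\Lambda^2U^\top a.$$

This is negative if $\mu\ge1$. If $0<\mu\le1/2$, it is at least $-2(1-\lambda)\mu+\beta\lambda\mu>0$. The spectrum of $R$ starts in $[\lambda/4,1]$ and therefore stays there. Consequently

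$$\frac\lambda4I\preceq WW^\top\preceq\frac2\lambda I,\qquad \|V(t)\|\le e^{-t}.$$

Fix $t_*$ with $4e^{-2t_*}/\lambda\le\varepsilon/2$. Recall that $\operatorname{Err}\le\|V\|^2/\lambda_{\min}(WW^\top)$ and $\kappa\ge9/\lambda^2$. A run thus succeeds if it stays within a small constant distance of this flow on $[0,t_*]$.

*Averaged adversary.* The mean field of Algorithm 1 is
$$\dot W=-W(I-\bar\Lambda)-\beta GW\bar\Lambda,\qquad \dot G=\nu(R-I-G).$$
Here $G$ is a convex combination of $0$ and past values of $R-I$. While $W$ is within distance one of the first flow, $G$ and $\dot R$ are therefore bounded independently of $\nu$. Variation of constants gives $\|G-(R-I)\|\le C(e^{-\nu t}+1/\nu)$. By Grönwall's inequality, the two encoders differ by at most $C/\nu$ on $[0,t_*]$. Fix a large constant $\nu$.

*Sampling noise.* Let $n\ge d$ and $\eta=t_*/n$. Stop when $(W,G)$ is at distance one from the second flow. Until then, each update is $\eta$ times the sum of the mean field and a martingale difference $E_i$. The mean field is bounded and Lipschitz in this region.

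For unit vectors $a,a'$, the variable $a^\top E_ia'$ is a centered sum of boundedly many products of sub-Gaussian linear forms. It is therefore conditionally sub-exponential with bounded norm. The maximal Bernstein inequality gives

$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}a^\top E_ia'\Big|>t\Big)\le2e^{-c\min(t^2/n,\ t)}.$$

Take $t=C\sqrt{nd}$ and a union bound over $1/4$-nets, for both the $W$ and $G$ components. With probability at least $1-e^{-d}$,
$$\max_{j\le n}\Big\|\eta\sum_{i\le j}E_i\Big\|\le C\sqrt{d/n}.$$
The discrete Grönwall inequality now bounds the distance to the second flow by $C(\sqrt{d/n}+1/n)$. If $n$ is a large constant multiple of $d\le2D$, the run is never stopped and succeeds. ∎

### A.4 Proof of Theorem 3.5

Both dictionaries satisfy $\mathbb E\phi(y)\phi(y)^\top=I$ and $\mathbb E\phi(y)\phi(y')^\top=\rho I$, with $\rho=1$ in case (a) and $\rho=\rho_0^p$ in case (b). Put $\gamma=\rho/\lambda-1>0$. Let $\Phi\in\mathbb R^{2B\times M}$ contain the dictionary values of the batch.

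#### A.4.1 The lower bounds

Absorb the values of $U$ and $\theta$ at the solution into the scheme, so that $U=1$ and $\theta=0$. Now $H$ and $N$ are scalars. The argument for (6) gives $\mathcal V\ge\mathcal V^*$, which proves the claimed lower bounds when $s>M/2$. Assume $s\le M/2$.

Let $A$ be the conditional mean of $\nabla_z^2\ell$, given the values of $y$ in the batch. Then $H=\mathbb E\operatorname{tr}A$, and (5) gives $\mathbb E\operatorname{tr}(AJ)=-H/\lambda$. Conditionally, the linear component of the gradient is $A\xi_1$. Therefore

$$N\ge\mathbb E\operatorname{tr}(A\Sigma_1A)\ge(1-\lambda)\,\mathbb E\|A\|_F^2.$$

The Hessian in $\theta$ is $\mathbb E[\Phi^\top A\Phi]$. By Lemma A.1, some orthogonal projection $\Pi$ of rank $r=M-s$ satisfies $\mathbb E\langle A,\Phi\Pi\Phi^\top\rangle\ge0$. On the other hand, $\mathbb E\langle A,r(I+\rho J)\rangle=-r\gamma H$. Hence

$$r\gamma H\le\mathbb E\big\langle A,\ \Phi\Pi\Phi^\top-r(I+\rho J)\big\rangle.$$

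The last matrix has $4B(B-1)$ entries that join different pairs, each with second moment $r$. Its other $4B$ entries are centered. Let $v$ bound their variances. Cauchy–Schwarz gives

$$(1-\lambda)\gamma^2r^2\le4\,\mathcal V\,\big[(B-1)r+v\big]. \tag{10}$$

*Shared bits.* The entries of $\Phi\Pi\Phi^\top$ within a pair equal $M\Pi_{yy}$. This variable lies in $[0,M]$ and has mean $r$, so we may take $v=r(M-r)=rs$. For $(B,s)=(1,0)$, inequality (10) is a contradiction. Otherwise it gives

$$\mathcal V\ge\frac{(1-\lambda)^3}{4\lambda^2}\cdot\frac{M-s}{B-1+s}.$$

*Polynomials.* Let $\tilde y$ be $y$ or $y'$. The sum $\phi(y)^\top\phi(\tilde y)$ has $M$ terms, each with second moment at most $3^p$. Two terms are independent unless their index sets meet, which happens for at most a fraction $p^2/m$ of the ordered pairs. So its variance is at most $3^pp^2M^2/m$.

Next, $\phi(y)^\top(I-\Pi)\phi(\tilde y)=\sum_{i\le s}\psi_i(y)\psi_i(\tilde y)$, where the $\psi_i$ are polynomials of degree $p$ and unit $L^2$ norm. Gaussian hypercontractivity gives $\|\psi_i\|_{L^4}\le3^{p/2}$, so this sum has $L^2$ norm at most $3^ps$. Hence $v\lesssim M^2/m+s^2$. The bracket in (10) is then $\lesssim M(B+s)+M^2/m$, which proves the claim.

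#### A.4.2 The upper bounds

Write $(f_i,f_i')$ for the embeddings of pair $i$, and $y_i$ for the side variable of its first view. Start from

$$\ell_0=\frac1B\sum_{i=1}^B\Big[\frac{a(y_i)}4(f_i^2+f_i'^2)-\frac12f_if_i'\Big]+\delta\,\mathrm{He}_4(f_1),\qquad \mathbb E\,a(y)=\lambda.$$

The point $U=1$, $V=0$, $\theta=0$ is critical. The Hessian there is block diagonal in $(U,V,\theta)$, with $U$-block $24\delta$ and $V$-block $\lambda I$. For small $\delta$, the gradient has second moment $\lesssim(1+\mathbb E\,a^2)/B$. It remains to stabilize $\theta$.

*Using the batch.* For $B\ge2$, take $a\equiv\lambda$, so that the $\theta$-block is $(\lambda-\rho)I$. Add

$$\frac1{2B(B-1)}\sum_{i\ne j}f_if_j\,\phi(y_i)^\top\phi(y_j).$$

This term has mean $\|\theta\|^2/2$, which makes the $\theta$-block positive definite. Its gradient has second moment $M/(B(B-1))$. Thus $\mathcal V\lesssim1+M/(B-1)$.

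*Using the adversary.* For a set $\mathcal S$ of at most $s$ dictionary indices, add instead
$$\sum_{\alpha\in\mathcal S}\Big(G_\alpha\phi_\alpha(y_1)f_1-\frac t2G_\alpha^2\Big).$$
At $G=0$ this changes neither $H$ nor $N$. Maximizing over $G$ adds $\sum_{\alpha\in\mathcal S}\theta_\alpha^2/(2t)$ to the risk, which stabilizes these coordinates for small $t>0$. If $s\ge M$, take all indices and $a\equiv\lambda$ to obtain $\mathcal V\lesssim1$.

For shared bits and $1\le s<M$, take $|\mathcal S|=s$ and
$$a=2-(2-\lambda)\frac Ms\mathbb 1_{\mathcal S}.$$
The $\theta$-block of $\ell_0$ is $\operatorname{diag}(a(\alpha)-1)$, which is positive outside $\mathcal S$. Since $\mathbb E\,a^2\lesssim M/s$, we obtain $\mathcal V\lesssim M/s$. The better of the two constructions gives $\mathcal V_{B,s}\lesssim1+M/(B-1+s)$. ∎
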